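# A CONNECTIVITY THRESHOLD FOR REGRESSIONS WITH MORE THAN TWO SETS OF FIXED EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jochmans and Weidner bound the variance of estimated two-way fixed effects through the degrees and the spectral gap of a graph. This paper determines how far their bound extends to $K\ge3$ sets of effects when these diagnostics are computed for each pair of sets. The model has homoskedastic, uncorrelated errors and no covariates. A bound of the same form holds if all pairwise gaps exceed $(K-2)/(K-1)$. No smaller threshold will do. For any smaller value, and for large $d$ and $n/d$, we construct identified designs with $n$ effects and degrees of order $d$ in which 99% of the effects have variance at least $d^{-2}e^{cn/d}$ times the error variance. We also locate the threshold for unequal gaps. Finally, for three-way designs in which no two observations share two effects, the worst-case variance of an identified difference is $(1+h)^{\Theta(n/h)}$ times the error variance, where $h$ is the harmonic mean of the degrees.

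## 1 Introduction

Regressions on matched data often contain more than two sets of fixed effects. Wages are decomposed into worker, firm, and job-title components (Carneiro, Guimarães and Portugal 2012), and test scores into student, teacher, and school components. For two sets of effects, Jochmans and Weidner (2019) explain when the estimates are accurate. The variance of the effect of unit $i$ exceeds the benchmark $\sigma^2/d_i$ by at most the factor $1+1/(\lambda_2h_i)$. Here $d_i$ counts the observations on the unit, $h_i$ is a harmonic mean of its neighbors' degrees, and $\lambda_2$ is the spectral gap of the graph formed by the data. Later analyses built on this graph, such as He and Robin (2026), also concern two sets.

With more sets there is one graph for each pair, and it is natural to inspect them all. It is known that they can all be connected without the effects being identified (Shah and Khatri 1973; see also Gaure 2013). Identification can be checked separately, however, by computing a rank. The question here is whether an identified design with large degrees and well-connected pairwise graphs must deliver accurate estimates.

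We find a sharp threshold. Form the matrix with zero diagonal whose other entries are one minus the pairwise gaps. If its largest eigenvalue is below one, the two-way bound carries over. Our first main result is the converse. Take any lower bounds in $(0,1)$ on the gaps for which that eigenvalue exceeds one. Then there are identified designs that respect these bounds, have degrees of order $d$, and in which most of the $n$ effects have a variance that grows exponentially in $n/d$. Every leverage in these designs is $O(1/d)$, so the leverage condition used for leave-out estimation (Kline, Saggio and Sølvsten 2020) gives no warning either.

Our second main result determines how large the variance can be with three sets of effects. Cramer's rule and Hadamard's inequality give a bound exponential in $n$, and badly conditioned zero-one matrices are well known (Graham and Sloane 1984; Alon and Vũ 1997). When no two observations share two effects, we show that the correct exponent is of order $(n/h)\log(1+h)$, where $h$ is the harmonic mean of the degrees. The closest earlier results bound the dimension of the null space of such designs (Dvir, Saraf and Wigderson 2014). They do not control the smallest nonzero singular value, on which the variance depends.

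The positive half of the threshold result rests on a known inequality for angles between subspaces (Dymara and Januszkiewicz 2002; Kassabov 2011). Pandolfi, Papaspiliopoulos and Zanella (2024) use a sufficient condition of this type for computation in crossed designs. Our contributions are the converse and the worst-case rate.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary material.

## 2 Regression analysis of multi-way data

### 2.1 Data structure

There are $n$ vertices, divided into classes $V_1,\dots,V_K$ of at least two vertices each. An observation consists of one vertex from each class. A *design* is a list of $m$ observations in which every vertex appears. Its $m\times n$ incidence matrix $B$ has a one in position $(e,i)$ if observation $e$ contains vertex $i$, and zeros elsewhere. Write
$$B'B=D+A,$$
where $D=\operatorname{diag}(d_1,\dots,d_n)$ holds the degrees and $A$ has zero diagonal. Thus $A_{ij}$ counts the observations that contain both $i$ and $j$. The design is *simple* if every $A_{ij}\le1$. Following Jochmans and Weidner (2019), put
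$$h_i:=\Big(\frac1{d_i}\sum_j\frac{A_{ij}^2}{d_j}\Big)^{-1},\qquad h:=\Big(\frac1n\sum_i\frac1{d_i}\Big)^{-1}.$$

Keeping only classes $a$ and $b$ turns the design into a bipartite multigraph. Its *gap* $\lambda_{ab}$ is the second smallest eigenvalue of its normalized Laplacian. If $W_{ab}$ denotes the $(a,b)$ block of $W:=D^{-1/2}AD^{-1/2}$, then $1-\lambda_{ab}$ is the second largest singular value of $W_{ab}$.

### 2.2 Model and estimator

The model is
$$y=B\alpha+u,\qquad \mathbb E(u)=0,\qquad \operatorname{var}(u)=\sigma^2I_m,$$
with $B$ fixed. Call a vector *trivial* if it is constant on each class and the $K$ constants sum to zero. Trivial vectors lie in the null space of $B$. The design is *identified* if no other vectors do.

We normalize by requiring $\sum_{i\in V_a}d_i\alpha_i$ to be the same for all $a$. For $K=2$ this is the normalization of Jochmans and Weidner, up to their sign convention. In an identified design the constrained least-squares estimator satisfies
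$$\operatorname{var}(\hat\alpha)=\sigma^2D^{-1/2}S^\dagger D^{-1/2},\qquad S:=I_n+W,$$
where $\dagger$ denotes the Moore–Penrose inverse. By the Cauchy–Schwarz inequality,
$$\operatorname{var}(\hat\alpha_i)\ge\sigma^2f_i^2/\|Bf\|^2\tag{1}$$
for every nonzero $f$ that obeys the normalization.

In any design, a difference $\alpha_i-\alpha_j$ is identified if $Bf=0$ implies $f_i=f_j$. In that case
$$\operatorname{var}(\hat\alpha_i-\hat\alpha_j)=\sigma^2\sup_{Bf\ne0}\frac{(f_i-f_j)^2}{\|Bf\|^2}.\tag{2}$$
Likewise, the leverage of observation $e$ is $\sup_{Bf\neq0}(Bf)_e^2/\|Bf\|^2$.

**Example 1 (Age-period-cohort table).** Let each of three classes be a copy of $\{-d,\dots,d\}$, and observe each triple that sums to zero. This design is simple, and a vertex labeled $x$ has degree $2d+1-|x|$.

Let $(g_1,g_2,g_3)$ be a null vector. Comparing the triples $(x+1,0,-x-1)$ and $(x,1,-x-1)$, in any order of the classes, gives $g_a(x+1)-g_a(x)=g_b(1)-g_b(0)$ for $a\ne b$ and $-d\le x<d$. The null vectors are therefore exactly
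$$g_a(x)=p_a+\beta x,\qquad p_1+p_2+p_3=0.$$
The slope $\beta$ is not identified. □

## 3 Variance bounds

### 3.1 Above the threshold

Let $R$ be the $K\times K$ matrix with zero diagonal and entries $R_{ab}:=1-\lambda_{ab}$, and set
$$\gamma:=1-\lambda_{\max}(R).$$

**Theorem 1 (Variance bound).** *If $\gamma>0$, the design is identified and, for every $i$,*
$$\frac{\sigma^2}{d_i}\ \le\ \operatorname{var}(\hat\alpha_i)+\frac{\sigma^2(1-K^{-2})}{m}\ \le\ \frac{\sigma^2}{d_i}\Big(1+\frac1{\gamma h_i}\Big).$$

For $K=2$ we have $\gamma=\lambda_{12}$, and this is Theorem 2 of Jochmans and Weidner apart from the term of order $1/m$. In general, $\gamma>0$ holds if all gaps exceed $(K-2)/(K-1)$. For $K=3$ it is equivalent to
$$R_{12}^2+R_{13}^2+R_{23}^2+2R_{12}R_{13}R_{23}<1.$$

The condition is demanding. If $\lambda_{13}=\lambda_{23}$, it requires their common value to exceed $1-\sqrt{\lambda_{12}/2}$. This is about $0.59$ when $\lambda_{12}=1/3$ and about $0.955$ when $\lambda_{12}=0.004$.

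**Example 1 (cont'd).** For $d=1$ each $W_{ab}$ has singular values $1$, $1/2$, and $1/6$. All gaps equal $1/2$, so $\gamma=0$. As the design is not identified, the strict inequality in Theorem 1 is needed. □

### 3.2 Below the threshold

One might hope that identification and large degrees would permit a weaker condition. The next theorem rules this out.

**Theorem 2 (Sharpness of the threshold).** *Let $K\ge3$ and $\delta\in(0,1)$. Let $T=(t_{ab})$ be a symmetric $K\times K$ matrix with zero diagonal, other entries in $(0,1)$, and $\lambda_{\max}(T)>1$. There is a constant $C=C(T,\delta)$ such that, for all integers $d,N\ge C$, some simple, identified design with $dN\le n\le CdN$ has the following properties.*

*(i) All degrees lie in $[d,Cd]$, all leverages are at most $2K/d$, and $\lambda_{ab}\ge1-t_{ab}$ for all $a\ne b$.*

*(ii) There is a vector $f\in[-1,1]^n$ with $\|Bf\|\le Cd\,2^{-N}$. In each class, its unweighted and degree-weighted means are zero, and at least a fraction $1-\delta$ of its entries equal $\pm1$.*

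*(iii) For at least a fraction $1-\delta$ of the vertices in each class,*
$$\operatorname{var}(\hat\alpha_i)\ge\sigma^2d^{-2}\,2^{\,n/(Cd)}.$$

In each pairwise graph of these designs, the degrees and their harmonic means are at least $d$ and the gap is bounded away from zero. As $d\to\infty$, every two-way regression on these data therefore meets the connectivity conditions of Jochmans and Weidner. Identification is also robust. It survives the removal of any set of fewer than $d/(2K)$ observations, because their leverages sum to less than one.

The construction attaches groups of vertices to a well-connected core. Most observations on a group contain a vertex with effect $x$, a vertex with effect $-x$, and core vertices with effect zero. Such observations tie the group to the core in the pairwise graphs, yet they say nothing about $x$. A small share of further observations identifies each group's value from the previous one, and along a chain of $N$ groups each step doubles the error.

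The difficulty is not specific to least squares, and it persists when the effects are known to be bounded. Let $v_a(\alpha)$ be the variance of the effects within class $a$.

**Corollary 1 (Estimation of moments).** *In the design of Theorem 2, let $u$ be Gaussian. For every class $a$ and every estimator $\hat v$,*
$$\max_{\alpha\in\{0,f\}}\mathbb P_\alpha\Big(|\hat v-v_a(\alpha)|\ge\frac{1-\delta}2\Big)\ge\frac12-\frac{Cd\,2^{-N}}{\sigma}.$$

When $d\,2^{-N}/\sigma$ is small, the data cannot distinguish the absence of heterogeneity from a population in which nearly all effects are $\pm1$.

### 3.3 The worst case in three-way designs

In a connected two-way design, the variance of a difference is at most $\sigma^2(n-1)$, as one can sum outcomes with alternating signs along a path. We now give the three-way counterpart.

Let $d_i^*$ be the largest number of observations that contain $i$ and pairwise share no other vertex. Let $h_*$ be the harmonic mean of the $d_i^*$. In a simple design $h_*=h$.

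**Theorem 3 (Worst-case variance).** *Let $K=3$.*

*(i) In every design, every identified difference satisfies*
$$\operatorname{var}(\hat\alpha_i-\hat\alpha_j)\le\sigma^2(1+h_*)^{80\,n/h_*}.$$

*(ii) For all integers $d,k\ge2$ there is a simple, identified design with $n=3k(2d+1)$ and degrees in $[d+1,2d+2]$ in which two vertices of the same class satisfy*
$$\operatorname{var}(\hat\alpha_i-\hat\alpha_j)\ge\sigma^2(1+h)^{n/(24h)}.$$

For $K=3$, the exponent in Theorem 2 is thus within a factor of order $\log d$ of the largest exponent possible with no condition on the gaps at all.

The proof of part (i) rounds a multiple of an approximate null vector to an integer vector, which must then be an exact null vector. This device is familiar from rectification in additive number theory (Bilu, Lev and Ruzsa 1998). Applied directly, it has a cost exponential in $n$. We lower the cost by bounding the entropy of a random walk whose steps are the entries of the vector, and then applying an uncertainty principle. The exchange of steps that we use is related to a coupling of Iceland and Samorodnitsky (2020) for binary codes.

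## 4 Conclusion

Pairwise connectivity guarantees a variance bound of the two-way form when $\gamma>0$. Lower bounds on the gaps that fall short of this threshold leave room for exponentially large variances, even in identified designs with large degrees and small leverages. A particular design below the threshold may still be well behaved, but this has to be checked on the joint matrix $S$. In any identified design, the bounds of Theorem 1 hold with $\gamma$ replaced by the smallest nonzero eigenvalue of $S$.

We have not determined the worst case among identified designs exactly at $\gamma=0$, nor whether the exponent in Theorem 2 can gain the factor $\log d$. Our proof of Theorem 3 does not extend to $K\ge4$.

---

# SUPPLEMENTARY MATERIAL

## S.1 Proofs

### PROOF OF THEOREM 1 (VARIANCE BOUND)

The vectors $\psi_a:=D^{1/2}\mathbf 1_{V_a}/\sqrt m$ are orthonormal, and $S\psi_a=\sum_b\psi_b$. On their span, $S$ has eigenvalue $K$ in the direction $\sum_a\psi_a$ and eigenvalue zero in the other $K-1$ directions. If $x=(x_1,\dots,x_K)$ is orthogonal to the span, then
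$$x'Sx\ge\sum_a\|x_a\|^2-\sum_{a\ne b}R_{ab}\|x_a\|\|x_b\|\ge\gamma\|x\|^2.$$
Hence the design is identified.

Put $\pi_i:=d_i/m$. The spectral measure of $S$ at the $i$th coordinate vector has three parts: mass $\pi_i/K$ at $K$, mass $\pi_i(K-1)/K$ at zero, and a measure $\nu$ of mass $1-\pi_i$ on $[\gamma,\infty)$. The integral of $s-1$ against the whole measure is $W_{ii}=0$. The contributions of the first two parts cancel, so $\int(s-1)\,d\nu=0$. Also, $\int(s-1)^2d\nu\le(W^2)_{ii}=1/h_i$. Since $1/s=1-(s-1)+(s-1)^2/s$,
$$(S^\dagger)_{ii}=\frac{\pi_i}{K^2}+1-\pi_i+\int\frac{(s-1)^2}{s}\,d\nu.$$
The integral lies in $[0,1/(\gamma h_i)]$. Multiplying by $\sigma^2/d_i$ gives the result. ∎

### PROOF OF THEOREM 2 (SHARPNESS OF THE THRESHOLD)

Steps 1–4 build a base design with bounded degrees. Step 5 makes it simple and raises its degrees. All constants depend only on $T$ and $\delta$.

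Let $\tau:=\lambda_{\max}(T)>1$, and let $p$ be an associated eigenvector with positive entries. Choose $0<\kappa\le1/(2K)$ and then $M$ such that, for all $a\ne b$,
$$t_{ab}/\tau+2\kappa\le t_{ab},\qquad 3/(M\tau p_ap_b)\le\kappa.$$
Set $w_{ab}:=\lceil Mt_{ab}p_ap_b\rceil$, so that $\sum_{b\ne a}w_{ab}\ge M\tau p_a^2$. Set also
$$L:=\lceil2/\delta\rceil,\qquad G:=2L\Big(2+\sum_{a<b}w_{ab}\Big).$$

**Step 1: the core.** By Friedman (2008), for every even $r\ge4$ and all large $N$ there is an $r$-regular graph on $\mathbb Z_N$ whose adjacency eigenvalues, other than the largest, are at most $3\sqrt r$ in absolute value. Fix $r\ge9/\kappa$ and let $P$ be the adjacency matrix divided by $r$. Then $\|P^2-\mathbf 1\mathbf 1'/N\|\le\kappa$.

Give each class $N$ *core* vertices, indexed by $\mathbb Z_N$. For each $z\in\mathbb Z_N$ and each $K$-tuple of neighbors of $z$, with repetition allowed, include $M'$ copies of the observation formed by that tuple. Choose $M'$ so that $\Delta:=M'r^K\ge4G/\kappa^2$. These core observations give each core vertex degree $\Delta$, and their count matrix for any two classes is $\Delta P^2$. By Theorem 1, the core on its own is identified.

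**Step 2: the outer vertices.** Add to class $a$ the *outer* vertices $(a,x)$ for $x\in\{\pm1,\dots,\pm LN\}$. Write $x^+:=x+\operatorname{sign}(x)$. For each $x$, include:

- (a) for every $a<b$, $w_{ab}$ observations containing $(a,x)$ and $(b,-x)$;
- (b) if $|x|<N$, one observation containing $(1,x)$, $(2,x)$, and $(3,-x^+)$;
- (c) if $N\le|x|<LN$, one observation containing $(1,x)$ and $(3,-x^+)$;
- (d) if $|x|=1$, one observation containing $(1,x)$.

In each case, every class not mentioned contributes its core vertex $|x|\bmod N$. A core vertex lies in at most $G$ of these observations. An outer vertex lies in at most two observations of types (b)–(d). All degrees are bounded by a constant.

**Step 3: the gaps.** Split $W_{ab}$ into three parts.

The first part comes from the core observations. Core degrees are at least $\Delta$, so this part is within $\kappa$ of a rank-one matrix supported on the core.

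The second part joins outer vertices to outer vertices. Its count matrix has row and column sums at most $w_{ab}+2$. The degrees involved are at least $M\tau p_a^2$ and $M\tau p_b^2$. Its norm is therefore at most
$$\frac{w_{ab}+2}{M\tau p_ap_b}\le\frac{t_{ab}}\tau+\kappa.$$

The third part comes from observations of Step 2 whose vertex in class $a$ or class $b$ belongs to the core. For functions $g$ on $V_a$ and $\tilde g$ on $V_b$, its bilinear form at $(D^{1/2}g,D^{1/2}\tilde g)$ is the sum of $g\tilde g$ over those observations. They account for at most a fraction $G/\Delta$ of the degree of any core vertex. Apply Cauchy–Schwarz separately to those whose class-$a$ vertex is in the core and to the rest. This bounds the norm by $2\sqrt{G/\Delta}\le\kappa$.

The first two parts occupy disjoint rows and disjoint columns. So $W_{ab}$ is within $t_{ab}/\tau+2\kappa\le t_{ab}$ of a rank-one matrix, and its second singular value is at most $t_{ab}$.

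**Step 4: identification and the vector $f$.** Let $g$ be a null vector. After subtracting a trivial vector, we may assume that it vanishes on the core. Type (a) gives $g(a,x)=-g(b,-x)$ whenever $a\ne b$. Since $K\ge3$, it follows that $g(a,x)=g_x$ does not depend on $a$ and that $g_{-x}=-g_x$. Type (d) gives $g_1=0$, and types (b) and (c) then give $g=0$. The base design is identified.

Let $f$ vanish on the core, and put
$$f(a,x):=\operatorname{sign}(x)\,2^{\min(|x|-N,\,0)}.$$
Its sum over an observation is zero, except for the two observations of type (d), where it is $\pm2^{1-N}$. The design is invariant under $x\mapsto-x$, so both means of $f$ vanish in each class. The share of entries in a class that are not $\pm1$ is at most $3N/(2LN)\le\delta$.

**Step 5: lifting.** Color the base observations with a constant number $Q\ge K$ of colors so that observations sharing a vertex have different colors. Take a prime $q\in[Qd,2Qd]$. For large $d$ there are disjoint sets $U_1,\dots,U_Q\subset\mathbb Z_q$, each of size $d$, such that
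$$\Big|\frac1d\sum_{v\in U_c}\chi(v)\Big|\le\kappa\tag{S.1}$$
for every $c$ and every nontrivial character $\chi$ of $\mathbb Z_q$. To see this, choose the sets at random. Hoeffding's (1963) inequality for sampling without replacement, applied to real and imaginary parts, bounds each failure probability by $4e^{-d\kappa^2/8}$. There are fewer than $2Q^2d$ conditions.

Replace each base vertex $i$ by the $q$ vertices $(i,s)$, $s\in\mathbb Z_q$. Replace a base observation $(i_1,\dots,i_K)$ of color $c$ by the $qd$ observations
$$\big((i_1,s+v),(i_2,s+2v),\dots,(i_K,s+Kv)\big),\qquad s\in\mathbb Z_q,\ v\in U_c.$$
Degrees are multiplied by $d$, and $n=qK(2L+1)N$. Because $q>K$, any two vertices of a new observation determine $s$ and $v$. They therefore determine the color, and with it the base observation. So the lifted design is simple.

For each character $\chi$, the functions $(i,s)\mapsto g(i)\chi(s)$ form an invariant subspace of the lifted matrix $W$. These subspaces are orthogonal and span the whole space. For the trivial character, the restriction is the base matrix $W$. For any other character, (S.1) bounds the modulus of each entry of the restriction by $\kappa$ times the corresponding base entry. Each of its $(a,b)$ blocks then has norm at most $\kappa\le t_{ab}$. Hence the bounds on the gaps are preserved. Moreover, the eigenvalues of $S$ on the nontrivial subspaces are at least $1-(K-1)\kappa\ge1/2$, so identification is preserved too.

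Now apply the same decomposition to the $qd$ observations that come from a single base observation. The nonzero eigenvalues of their Gram matrix are at least $d/2$, and each row has squared norm $K$. Their leverages within this sub-design are thus at most $2K/d$. Adding observations cannot raise a leverage, which completes (i).

Set $f(i,s):=f(i)$. Then $\|Bf\|^2=2qd\,4^{1-N}\le16Qd^2\,4^{-N}$, which gives (ii). By (1), every vertex with $|f_i|=1$ has variance at least $\sigma^24^N/(16Qd^2)$. For large $N$ this exceeds $\sigma^22^N/d^2$, and $N\ge n/(Cd)$ gives (iii). ∎

### PROOF OF COROLLARY 1 (ESTIMATION OF MOMENTS)

We have $v_a(0)=0$ and $v_a(f)\ge1-\delta$, so $\hat v$ cannot be at distance less than $(1-\delta)/2$ from both. By Pinsker's inequality, the total variation distance between the two laws of $y$ is at most $\|Bf\|/(2\sigma)$. The two error probabilities sum to at least one minus this distance. ∎

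### PROOF OF THEOREM 3 (WORST-CASE VARIANCE)

**Part (i).** Let $\alpha_{i_0}-\alpha_{j_0}$ be the identified difference. Put
$$\omega_i:=\frac{\log(1+d_i^*)}{d_i^*},\qquad\Omega:=\sum_i\omega_i.$$
Note that $1/d_i^*\le2\omega_i$. The bound $d_i^*\le n$ and the concavity of $x\log(1+1/x)$ give
$$\log(1+n)\le\Omega\le(n/h_*)\log(1+h_*).\tag{S.2}$$
Take any $f$ with $\|Bf\|_\infty=1$ and $F:=|f_{i_0}-f_{j_0}|>0$. By (2) and (S.2), it suffices to show that $\log F\le40\,\Omega$.

Let $X_j^+(t)$ and $X_j^-(t)$, for $j=1,\dots,n$, be independent Poisson processes of rate one. Let $Z$ be an independent standard normal variable. Define
$$Y_t:=\sum_j\big(X_j^+(t)-X_j^-(t)\big)f_j+\sqrt n\,Z,\qquad\phi_i(t):=\mathrm{KL}(Y_t+f_i\,\|\,Y_t),$$
where KL is the Kullback–Leibler divergence between the laws. As $Y_t$ is symmetric, a shift by $-f_i$ gives the same divergence. We write Ent for differential entropy and $\mathrm H$ for discrete entropy.

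**Step 1: the walk is nearly invariant under each shift.** Fix $i$ and $t>0$, and write $d=d_i^*$ and $\mu=2dt$. We claim that
$$\phi_i(t)\le\log(1+1/t),\tag{S.3}$$
$$\phi_i(t)\le\frac9\mu+e^{-\mu}\log(1+1/t)+\frac1{2n}\qquad\text{if }\mu\ge1.\tag{S.4}$$

Raising $X_i^+$ by one adds $f_i$ to $Y_t$. The data-processing inequality gives $\phi_i(t)\le\mathbb E\log\{(X_i^++1)/t\}$, and Jensen's inequality yields (S.3).

For (S.4), choose $d$ observations that contain $i$ and are otherwise disjoint. Their other vertices form a set $J$ of size $2d$. Each $j\in J$ has a unique partner $\bar j\in J$ in the same chosen observation. The totals $U^\pm:=\sum_{j\in J}X_j^\pm$ are independent Poisson variables with mean $\mu$. Transform the array $X$ of counts into an array $\tilde X$ by one of two moves.

1. If $U^+\ge1$, pick $j\in J$ with probability $X_j^+/U^+$, lower $X_j^+$ by one, and raise $X_{\bar j}^-$ by one.
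2. If $U^+=0$, raise $X_i^+$ by one.

Since $|f_i+f_j+f_{\bar j}|\le1$, in both cases
$$Y_t+f_i=\sum_j(\tilde X_j^+-\tilde X_j^-)f_j+\xi+\sqrt n\,Z,\qquad|\xi|\le1,$$
with $Z$ independent of $(\tilde X,\xi)$. The chain rule and the convexity of KL give
$$\phi_i(t)\le\mathrm{KL}(\tilde X\,\|\,X)+\frac1{2n}.$$

The density of the law of $\tilde X$ with respect to that of $X$ is $\rho_1+\rho_2$, where
$$\rho_1=\frac{U^-}{U^++1},\qquad\rho_2=\mathbf 1\{U^+=0\}\frac{X_i^+}t$$
are the contributions of the two moves. To verify $\rho_1$, fix a target array. Its predecessor through $j$ has relative probability $X^-_{\bar j}/(X_j^++1)$ and picks $j$ with probability $(X_j^++1)/(U^++1)$. Summing the product over $j$ gives $\rho_1$. The expression for $\rho_2$ is the Poisson likelihood ratio for a unit shift.

Consequently $\mathrm{KL}(\tilde X\|X)$ equals $\mathbb E(\rho_1\log\rho_1)+\mathbb E(\rho_2\log\rho_2)$ plus the conditional entropy of the type of move given $\tilde X$. The second move has probability $e^{-\mu}$, so that entropy is at most $(1+\mu)e^{-\mu}\le1/\mu$. As in (S.3),
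$$\mathbb E(\rho_2\log\rho_2)\le e^{-\mu}\log(1+1/t).$$
For the remaining term we use $\log x\le x-1$ and the inequality $\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}$ for $k\ge1$. They give
$$\mathbb E(\rho_1\log\rho_1)=\mathbb E\Big(\mathbf 1\{U^+\ge1\}\log\frac{U^-+1}{U^+}\Big)\le(\mu+1)\Big(\frac1\mu+\frac3{\mu^2}\Big)-1+e^{-\mu}\le\frac8\mu.$$
This proves (S.4).

Use (S.3) on $(0,1/d]$ and (S.4) on $[1/d,1]$. The two integrals are at most $\omega_i+1/d$ and $5\omega_i+1/(2d)$. Together with (S.4) at $t=1$, this shows that
$$\int_0^1\phi_i(t)\,dt\le9\omega_i,\qquad\phi_i(1)\le6/d_i^*.\tag{S.5}$$

**Step 2: the walk has small entropy.** Let $p_t$ be the density of $Y_t$, and let $\zeta:=Y_{t+\varepsilon}-Y_t$, which is independent of $Y_t$. By Gibbs' inequality,
$$\operatorname{Ent}(Y_{t+\varepsilon})\le-\mathbb E\log p_t(Y_t+\zeta)=\operatorname{Ent}(Y_t)+\int\mathrm{KL}(Y_t+z\,\|\,Y_t)\,\mathbb P(\zeta\in dz).$$
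The integrand is at most $z^2/(2n)$, by convexity. Increments with two or more jumps therefore contribute $O(\varepsilon^2)$, uniformly in $t$. Adding an independent variable cannot lower entropy, so
$$0\le\operatorname{Ent}(Y_{t+\varepsilon})-\operatorname{Ent}(Y_t)\le2\varepsilon\sum_i\phi_i(t)+O(\varepsilon^2).$$
Each $\phi_i$ is bounded by $f_i^2/(2n)$, so the entropy is Lipschitz in $t$. Integrating and using (S.5),
$$\operatorname{Ent}(Y_1)\le\tfrac12\log(2\pi en)+18\,\Omega.\tag{S.6}$$

**Step 3: a random multiplier.** Let $\psi:=\sqrt{p_1}$ and $\hat\psi(\theta):=\int\psi(y)e^{-2\pi\mathrm i\theta y}dy$. By Plancherel's theorem, $|\hat\psi|^2$ is the density of a random variable $\Theta$. By the same theorem, Jensen's inequality, and (S.5),
$$\mathbb E\cos(2\pi\Theta f_i)=\int\psi(y)\psi(y-f_i)\,dy\ge e^{-\phi_i(1)/2}\ge1-3/d_i^*.\tag{S.7}$$
Fisher information is convex, so that of $p_1$ is at most $1/n$. Hence
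$$\mathbb E\,\Theta^2=\frac1{4\pi^2}\int(\psi')^2\le\frac1{16\pi^2n}.$$

Hirschman's (1957) inequality states that, for $\|\psi\|_2=1$, the entropies of the densities $|\psi|^2$ and $|\hat\psi|^2$ have a nonnegative sum whenever that sum is defined. Here both densities have finite variance. Both are bounded, the second because $\psi$ is integrable. Both entropies are therefore finite, and
$$\operatorname{Ent}(\Theta)\ge-\operatorname{Ent}(Y_1).\tag{S.8}$$

**Step 4: rounding.** Give each real number $\theta$ the labels
$$\ell_0(\theta):=\lfloor4\theta\rfloor,\qquad\ell_i(\theta):=\lfloor4\theta f_i+\tfrac12\rfloor\bmod4\quad(1\le i\le n).$$
If $\ell_i(\theta)\ne0$, then $\theta f_i$ is at distance at least $1/8$ from the integers, so $1-\cos(2\pi\theta f_i)>1/4$. By (S.7), $\mathbb P(\ell_i(\Theta)\ne0)\le12/d_i^*$. Gibbs' inequality against the distribution proportional to $(d_i^*,1,1,1)$ gives
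$$\mathrm H(\ell_i(\Theta))\le\log(1+3/d_i^*)+(12/d_i^*)\log d_i^*\le18\,\omega_i.$$
Since $\mathbb E|\ell_0(\Theta)|\le2$, comparison with the distribution $2^{-|k|}/3$ on the integers gives $\mathrm H(\ell_0(\Theta))\le\log12$.

Suppose that $\theta$ and $\theta'$ have the same labels. Then $|\theta-\theta'|<1/4$, and
$$(\theta-\theta')f=z+r,\qquad z\in\mathbb Z^n,\quad\|r\|_\infty<1/4.$$
Each row of $B$ has three ones, so $\|Bz\|_\infty<1/4+3/4=1$. As $Bz$ is an integer vector, $Bz=0$. The difference is identified, so $z_{i_0}=z_{j_0}$, and therefore $|\theta-\theta'|F<1/2$.

Given its labels, $\Theta$ is thus confined to an interval of length $1/(2F)$. It follows that
$$\operatorname{Ent}(\Theta)\le18\,\Omega+\log12-\log(2F).$$
Combining this with (S.6) and (S.8),
$$\log F\le36\,\Omega+\log6+\tfrac12\log(2\pi en)\le40\,\Omega,$$
where the last step uses (S.2) and $n\ge6$.

**Part (ii).** Take $k$ disjoint copies of the table in Example 1. Write $(t,a,x)$ for the vertex labeled $x$ in class $a$ of table $t$. For each $t<k$, add the three observations
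$$\begin{aligned}
&\{(t+1,1,d),\ (t+1,2,1),\ (t,3,-1)\},\\
&\{(t+1,1,-d),\ (t+1,2,-1),\ (t,3,1)\},\\
&\{(t+1,1,d),\ (t,2,-1),\ (t+1,3,1)\}.
\end{aligned}$$
Finally, add $\{(k,1,d),(k,2,d),(k,3,d)\}$.

No pair of vertices occurs twice among the added observations. Each added pair that lies within one table has labels whose sum exceeds $d$ in absolute value, so it did not occur before. The design is therefore simple, and its degrees lie in $[d+1,2d+2]$.

By Example 1, a null vector equals $p_{t,a}+\beta_tx$ on table $t$, with $\sum_ap_{t,a}=0$. The first two added observations force $p_{t+1,3}=p_{t,3}$ and $\beta_t=(d+1)\beta_{t+1}$. The third then forces $p_{t+1,2}=p_{t,2}$. The final observation forces $\beta_k=0$. So the design is identified.

The vector $f(t,a,x):=x(d+1)^{k-t}$ sums to zero over every observation except the final one, where it sums to $3d$. Apply (2) to the vertices $(1,1,d)$ and $(1,1,-d)$. The variance of their estimated difference, divided by $\sigma^2$, is at least
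$$\tfrac49(d+1)^{2k-2}\ge(d+1)^{k/2}\ge(1+h)^{n/(24h)}.$$
The last inequality holds because $1+h\le(d+1)^2$ and $n/h\le6k$. ∎
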